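# The augmented Lagrangian filter with bounded penalty: a sharp envelope condition and the exact feasibility rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far two guarantees for the augmented Lagrangian filter method of Leyffer and Vanaret can be taken. We consider twice continuously differentiable problems and runs with bounded iterates and bounded penalty. The optional steps of the method are omitted, and one tolerance (zero for infinite runs) serves for both stopping and switching to restoration. Inner steps reduce the augmented Lagrangian in proportion to the $p$th power of the first-order error, where $1\le p\le2$. The published method has $p=1$, and Cauchy steps give $p=2$. First, we replace the margin $\gamma\eta$ of the filter envelope by $\varphi(\eta)$. We prove that limit points are KKT points on all problems, with no constraint qualification, if and only if $\int_0^1t^{1/p}/\varphi(t)\,dt<\infty$. Second, for the published envelope, a strictly decreasing sequence $(\eta_k)$ in $(0,1/2]$ is the sequence of constraint violations of some run if and only if $\sum_k(k\eta_k)^p<\infty$. With Cauchy steps, $O(\delta^{-2/3})$ iterates have violation above $\delta$, and the exponent is sharp for one linear constraint in six variables.

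**Keywords** Augmented Lagrangian · Filter methods · Worst-case complexity · Constraint qualifications

**Mathematics Subject Classification** 90C30 · 90C60

## 1 Introduction

Filter methods for nonlinear optimization are designed to reject as few steps as possible (Fletcher and Leyffer 2002). A trial point need only improve on each earlier iterate in one of two measures, by a margin called the envelope (Fletcher et al. 2002; Chin and Fletcher 2003). The usual proof that limit points are feasible does not depend on the shape of this margin. We show that the shape matters when a filter controls an augmented Lagrangian method: it decides whether a bounded penalty guarantees the existence of Lagrange multipliers.

The problem of interest is

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad l\le x\le u,\tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Norms are Euclidean, $P$ is the projection onto $[l,u]$, and the columns of $\nabla c$ are the constraint gradients. We write

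$$\mathcal L_\rho(x,y)=f(x)-y^Tc(x)+\tfrac\rho2\|c(x)\|^2,$$

$$\eta(x)=\|c(x)\|,\qquad\omega_\rho(x,y)=\|x-P(x-\nabla_x\mathcal L_\rho(x,y))\|.$$

A point $x$ is a Karush–Kuhn–Tucker (KKT) point if $\eta(x)=\omega_0(x,y)=0$ for some $y$. For iterates we abbreviate $\eta_k=\eta(x^{(k)})$ and $\omega_k=\omega_0(x^{(k)},y^{(k)})$.

### 1.1 Augmented Lagrangian methods with bounded penalty

An augmented Lagrangian method obtains $x^{(k+1)}$ by reducing $\mathcal L_{\rho_k}(\cdot,y^{(k)})$ and then sets

$$y^{(k+1)}=y^{(k)}-\rho_kc(x^{(k+1)}).\tag{1.1}$$

Classical versions raise the penalty unless the violation falls geometrically. A bounded penalty then makes the updates (1.1) summable (Conn et al. 1991). It also yields a bound of $O(|\log\epsilon|)$ outer iterations (Birgin and Martínez 2019; Grapiglia and Yuan 2019).

Leyffer and Vanaret (2020), building on Friedlander and Leyffer (2008), replace this test by a filter on $(\eta,\omega_0)$. In their Remark 1 they observe, with some caution, that a bounded penalty still appears to give KKT limit points without a constraint qualification. Their proof of Lemma 6 infers from the filter that $\max_{i\ge k}\eta_i$ falls by a fixed factor in every iteration. The filter does not imply this, because it may accept a point for reducing $\omega_0$ alone.

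We settle what the filter does imply. All three results concern Algorithm 1 below, with bounded iterates, bounded penalty, and a reduction exponent $p\in[1,2]$.

1. The conclusion of Remark 1 is correct. It holds for every envelope $\varphi$ with
$$\int_0^1\frac{t^{1/p}}{\varphi(t)}\,dt<\infty,\tag{1.2}$$
and the multipliers converge (Theorem 1).
2. It holds for no other envelope. If (1.2) fails, the method with tolerance zero can keep a constant penalty forever on a feasible problem without KKT points (Theorem 3). For $\varphi(t)=\gamma t^q$, the guarantee therefore holds exactly when $q<1+1/p$.
3. For the published envelope, $O(\delta^{-p/(p+1)})$ iterates have violation above $\delta$. The exponent is sharp, and we characterize the strictly decreasing sequences of violations in $(0,1/2]$ that can occur (Theorems 1 and 2).

Baraldi et al. (2024) carry the filter approach over to ADMM. Liu et al. (2026) obtain bounded multipliers and an $O(\epsilon^{-2})$ bound for a linearized method with fixed penalty, assuming uniform linear independence of the constraint gradients. We know of no published necessary and sufficient condition on the envelope for the KKT guarantee, and of no published sharp feasibility rate for this filter.

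Our examples prescribe the iterates and then interpolate, as in Cartis et al. (2010) and Gratton et al. (2024). The iterates in those steepest descent examples are unbounded. To keep ours bounded we use the idea of Whitney (1935) that a differentiable function can vary along a fractal arc of critical points. Whitney's extension theorem was used to slow down gradient descent by Du et al. (2017). The form of Theorem 2 is modeled on the result of Greenbaum et al. (1996) for GMRES.

Sections 2 and 3 describe the filter and the algorithm. Section 4 proves the upper bounds, and Sect. 5 constructs the matching examples.

## 2 A filter with a general envelope

Fix $\beta\in(0,1)$. An *envelope* is a continuous increasing bijection $\varphi:[0,\infty)\to[0,\infty)$.

**Definition 1** (*Filter and acceptance*) The filter $\mathcal F_k$ consists of the pairs $(\eta_i,\omega_i)$ with $i\le k$ and $\eta_i>0$. A pair $(\eta,\omega)$ is acceptable to $\mathcal F_k$ if

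$$\eta\le\beta\eta_i\quad\text{or}\quad\omega\le\omega_i-\varphi(\eta)\qquad\text{for all }(\eta_i,\omega_i)\in\mathcal F_k.\tag{2.1}$$

Deleting dominated entries does not change this test. The published filter has $\varphi(t)=\gamma t$ with $0<\gamma<1$, and a smaller envelope accepts more points.

Let $\eta_{\min}$ and $\omega_{\min}$ be the least values of the two measures in the filter. Let $\eta'$ be the least violation of an entry that attains $\omega_{\min}$, and put

$$U=\max\{\varphi^{-1}(\omega_{\min}),\eta'\}.$$

For an empty filter we set $U=\eta_{\min}=\infty$.

## 3 Algorithm statement

### 3.1 Sufficient reduction

Fix $p\in[1,2]$ and $\sigma\in(0,1]$. Each inner step, from $\hat x^{(j)}$ to $\hat x^{(j+1)}\in[l,u]$, must satisfy

$$\mathcal L_{\rho_k}(\hat x^{(j)},y^{(k)})-\mathcal L_{\rho_k}(\hat x^{(j+1)},y^{(k)})\ \ge\ \sigma\,\frac{\omega_{\rho_k}(\hat x^{(j)},y^{(k)})^p}{(1+\|y^{(k)}\|)^{p-1}}.\tag{3.1}$$

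For $p=1$ this is condition (3.10) of Leyffer and Vanaret (2020). That condition can be impossible to meet near a minimizer: on the function $x^2/2$, no step gains more than $\omega^2/2$.

Cauchy steps correspond to $p=2$. If $L\ge1$ is a Lipschitz constant of the gradient, a projected gradient step with step size $1/L$ gains at least $\omega^2/(2L)$. With finite bounds and bounded penalty one can take $L=O(1+\|y^{(k)}\|)$. The denominator in (3.1) thus lets us cover such steps without presupposing bounded multipliers.

### 3.2 Restoration

Let $\epsilon\ge0$ be the optimality tolerance. As in (3.7) and (3.8) of Leyffer and Vanaret (2020), a trial pair $(\hat\eta,\hat\omega)$ triggers restoration if

$$\hat\eta\ge\beta U,\qquad\text{or if}\qquad\hat\omega\le\epsilon\ \text{ and }\ \hat\eta\ge\beta\eta_{\min}.\tag{3.2}$$

Restoration reduces $\eta$. It either ends the run with a report of infeasibility, or returns a point $x^{(k+1)}$ that is acceptable with the multiplier (1.1).

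### 3.3 Complete algorithm

**Algorithm 1** Given $x^{(0)}\in[l,u]$, $y^{(0)}$ and $\rho_0>0$, do the following for $k=0,1,\dots$

1. If $\max\{\eta_k,\omega_k\}\le\epsilon$, stop. Otherwise set $j=0$ and $\hat x^{(0)}=x^{(k)}$.
2. Take an inner step that satisfies (3.1). Put $\hat y=y^{(k)}-\rho_kc(\hat x^{(j+1)})$, $\hat\eta=\eta(\hat x^{(j+1)})$ and $\hat\omega=\omega_0(\hat x^{(j+1)},\hat y)$.
3. If $\max\{\hat\eta,\hat\omega\}\le\epsilon$, stop.
4. If (3.2) holds, obtain the next iterate by restoration, set $\rho_{k+1}=2\rho_k$, and go to the next $k$.
5. If $(\hat\eta,\hat\omega)$ is acceptable to $\mathcal F_k$, set $(x^{(k+1)},y^{(k+1)},\rho_{k+1})=(\hat x^{(j+1)},\hat y,\rho_k)$ and go to the next $k$. Otherwise increase $j$ by one and return to Step 2.

Note that $\hat\omega=\omega_{\rho_k}(\hat x^{(j+1)},y^{(k)})$. A run is *infinite* if it has infinitely many outer iterations.

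For $p=1$ and $\varphi(t)=\gamma t$, this is Algorithm 3 of Leyffer and Vanaret (2020) without its optional second-order step and penalty heuristic. We have made the stopping test explicit and apply it to every trial point. That paper writes $\epsilon$ for both the switching and the optimality tolerance, and we take them equal. Remark 2 discusses this choice.

## 4 Convergence proof and upper bounds

**Assumption 4.1**

- **A1** The functions $f$ and $c$ are of class $C^2$.
- **A2** All inner and outer iterates lie in a compact set $X$, as they do if the bounds are finite.
- **A3** The penalty satisfies $\rho_k\le\bar\rho$ for all $k$.

*Outline of the proof.* We sort the iterates into bands of comparable violation. Within a band, the filter spaces the values $\omega_k$ apart, so a crowded band makes $\sum\omega_k^p$ large. Sufficient reduction bounds that sum in terms of the multipliers, and hence in terms of $\sum\eta_k$. Under (1.2), the two estimates bound $\sum\eta_k$ by a sublinear function of itself.

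A *stage* is a maximal string of consecutive outer iterates with no restoration between them. There are at most $1+\log_2(\bar\rho/\rho_0)$ stages.

Lemmas 1–3 assume A1–A3 and concern a finite initial segment of one stage. We renumber it $0,\dots,K$, call its penalty $\rho$, and put

$$S=\sum_{k\le K}\eta_k,\qquad W=\sum_{k<K}\omega_k^p,\qquad\Delta\mathcal L=\sum_{k<K}\big[\mathcal L_\rho(x^{(k)},y^{(k)})-\mathcal L_\rho(x^{(k+1)},y^{(k)})\big].$$

The letter $C$ denotes constants that depend only on $f,c,X,\rho_0,\bar\rho,\beta,\sigma,p,\varphi$ and a bound on $\|y^{(0)}\|$. They do not depend on $K$ or $\epsilon$.

Let $t_0>0$ bound $\eta$ on $X$, and let $t_j=\beta^jt_0$. Band $j$ is the interval $(t_{j+1},t_j]$, and $n_j$ is the number of $k<K$ with $\eta_k$ in band $j$.

**Lemma 1** *We have $\sum_j\varphi(t_{j+1})^p(n_j-1)_+^{p+1}\le(p+1)W$.*

*Proof* Let $i<k$, with $\eta_i$ and $\eta_k$ in band $j$. Then $\eta_k>\beta\eta_i$, so (2.1) gives $\omega_k\le\omega_i-\varphi(t_{j+1})$. Read backwards in time, the first-order errors in this band are therefore at least $0,\varphi(t_{j+1}),2\varphi(t_{j+1}),\dots$. Now use $\sum_{i=0}^{N}i^p\ge N^{p+1}/(p+1)$ and sum over the bands. □

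The next lemma starts from the identity (4.2) of Leyffer and Vanaret (2020).

**Lemma 2** *We have $\Delta\mathcal L\le C(1+S)$ and $W\le C(1+S)^p$.*

*Proof* By (1.1), $\|y^{(k)}\|\le\|y^{(0)}\|+\rho S$. The update from $y^{(k)}$ to $y^{(k+1)}$ raises $\mathcal L_\rho(x^{(k+1)},\cdot)$ by $\rho\eta_{k+1}^2$. Hence

$$\Delta\mathcal L=\mathcal L_\rho(x^{(0)},y^{(0)})-\mathcal L_\rho(x^{(K)},y^{(K)})+\rho\sum_{k=1}^K\eta_k^2\le C(1+S).$$

No inner step increases $\mathcal L_\rho$. Applying (3.1) to the first inner step of each outer iteration gives

$$\sum_{k<K}\omega_\rho(x^{(k)},y^{(k)})^p\le C(1+S)^{p-1}\Delta\mathcal L\le C(1+S)^p.$$

Because $P$ is nonexpansive,

$$\omega_k\le\omega_\rho(x^{(k)},y^{(k)})+C\eta_k.\tag{4.1}$$

The bound on $W$ follows, since $\sum_k\eta_k^p\le S^p$. □

**Lemma 3** *If (1.2) holds, then $S$, $W$ and $\Delta\mathcal L$ are at most $C$.*

*Proof* The integral in (1.2) over $[t_{j+2},t_{j+1}]$ is at least $(1-\beta)t_{j+1}t_{j+2}^{1/p}/\varphi(t_{j+1})$. Therefore

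$$J:=\sum_j\frac{t_j^{1+1/p}}{\varphi(t_{j+1})}<\infty.$$

Hölder's inequality and Lemmas 1 and 2 give

$$S\le t_0+\sum_jt_j+\sum_jt_j(n_j-1)_+\le C+J^{\frac p{p+1}}\big((p+1)W\big)^{\frac1{p+1}}\le C+C(1+S)^{\frac p{p+1}}.$$

Since $p/(p+1)<1$, this bounds $S$. Lemma 2 then bounds $W$ and $\Delta\mathcal L$. □

We now return to the whole run. Let $\eta_1^*\ge\eta_2^*\ge\dots$ be the positive violations of its outer iterates, in decreasing order.

**Theorem 1** *Let A1–A3 and (1.2) hold. There is a constant $C$, independent of $\epsilon$, with the following properties.*

1. *We have $\sum_k\eta_k\le C$ and $\|y^{(k)}\|\le C$. If the run is infinite, then $y^{(k)}$ converges and every limit point of $x^{(k)}$ is a KKT point.*
2. *If $0<\epsilon\le1$, the run takes at most $C\epsilon^{-p}$ inner steps. Work inside restoration is not counted.*
3. *If $\varphi(t)=\gamma t$, then $\sum_k(k\eta_k^*)^p\le C$. For every $\delta>0$, at most $C\delta^{-p/(p+1)}$ outer iterates have $\eta_k>\delta$.*

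*Proof* 1. Lemma 3 bounds the sum of the violations in a stage. By (1.1), it also bounds the first multiplier of the next stage. Induction over the stages gives both bounds. In an infinite run, (1.1) then shows that $y^{(k)}$ converges. Lemma 3 for the last stage gives $\eta_k\to0$ and $\omega_k\to0$, and the claim follows by continuity.

2\. The reductions achieved by all inner steps add up to at most $C$. Indeed, Lemma 3 covers the outer iterations that end in Step 5. The number of other outer iterations is bounded, and each contributes at most $C$ by A2 and part 1. By (3.1), at most $C\epsilon^{-p}$ steps start at a point with $\omega_{\rho_k}>\epsilon/2$.

A trial point with $\hat\omega\le\epsilon$ either satisfies (3.2) or is acceptable, so it ends the inner loop. Every remaining step therefore has $j=0$. For such a step, Step 1 and (4.1) imply $\eta_k\ge\epsilon/C$. By part 1 there are at most $C/\epsilon$ of them.

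3\. Let $n_j$ now count the outer iterates of the whole run in band $j$. Lemmas 1 and 3, applied to each stage, give $\sum_jt_j^pn_j^{p+1}\le C$. Put $r=p/(p+1)$ and $N_j=n_0+\dots+n_j$. Then

$$t_j^rN_j=\sum_{i\le j}\beta^{r(j-i)}\,t_i^rn_i.$$

Convolution with a summable sequence is bounded on $\ell^{p+1}$, so $\sum_jt_j^pN_j^{p+1}\le C$. A violation in band $j$ has rank at most $N_j$, and thus

$$\sum_k(k\eta_k^*)^p\le\sum_jn_j(N_jt_j)^p\le C.$$

If $N$ violations exceed $\delta$, the left side is at least $\delta^pN^{p+1}/(p+1)$. □

**Remark 1** For a program with complementarity constraints, the KKT points of the standard nonlinear formulation are the strongly stationary points (Fletcher et al. 2006). If there are none, then under A1, A2 and (1.2) every infinite run has unbounded penalty. This confirms one of the two expectations about such programs in Remark 1 of Leyffer and Vanaret (2020).

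## 5 Worst-case examples

The examples use the steepest descent step

$$x^+=P\big(x-\|g\|^{p-2}g\big),\qquad g=\nabla_x\mathcal L_\rho(x,y).\tag{5.1}$$

This is the unit gradient step for $p=2$ and the normalized gradient step for $p=1$. Every step will achieve at least the reduction predicted by the linear model, so an Armijo search starting from (5.1) would accept it.

We use four classical results.

- **Whitney (1934).** Let $E\subset\mathbb R^n$ be compact, and let $F:E\to\mathbb R$ and $g:E\to\mathbb R^n$. Suppose that, uniformly for $x,x'\in E$ as $\|x'-x\|\to0$,
$$F(x')-F(x)-g(x)^T(x'-x)=o(\|x'-x\|^2),\qquad g(x')-g(x)=o(\|x'-x\|).\tag{5.2}$$
Then $F$ has a $C^2$ extension to $\mathbb R^n$ with gradient $g$ on $E$.
- **Assouad (1983).** There is a curve $\Phi:[0,1]\to\mathbb R^3$ for which $\|\Phi(t)-\Phi(t')\|/|t-t'|^{1/2}$ lies between two positive constants for all $t\ne t'$. This also follows from Wu (2015).
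- **Copson's inequality** (Hardy et al. 1952). For $p\ge1$ and $d_k\ge0$,
$$\sum_{k\ge0}\Big(\sum_{i\ge k}d_i\Big)^p\le p^p\sum_{k\ge0}\big((k+1)d_k\big)^p.$$
- **Abel–Dini.** If a positive series $\sum\alpha_j$ diverges and has partial sums $\bar\alpha_j$, then $\sum\alpha_j/\bar\alpha_j^{\,s}$ diverges for $s=1$ and converges for $s>1$.

*Outline of the construction.* Lemma 4 chooses gradient norms $w_k$ that fall fast enough to satisfy the envelope. Lemma 5 realizes them along a bounded orbit of (5.1), on which further data can be interpolated. Lemma 6 shows when Algorithm 1 follows this orbit. The two theorems then differ only in the data that are interpolated.

### 5.1 A bounded orbit with prescribed data

**Lemma 4** *Let $(b_k)$ and $(d_k)$, $k\ge0$, be positive and nonincreasing, with $\sum b_k<\infty$ and $\sum(kd_k)^p<\infty$. Then there is a positive sequence $(w_k)$ with*

$$\sum_kw_k^p<\infty,\qquad d_k\le w_k-w_{k+1}=o(w_k^p),\qquad b_k=o(w_k^p),\qquad b_k\le\tfrac12w_k^p.$$

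*Proof* By Hölder's inequality $\sum d_k<\infty$, so Cauchy condensation gives $\sum_j2^j(b_{2^j}+d_{2^j})<\infty$. Choose a summable sequence $\nu_j>0$ with $2^j(b_{2^j}+d_{2^j})=o(\nu_j)$, and put

$$h_k=\sum_{j\ge0}\nu_j2^{-j}(1+k2^{-j})^{-3/2}.$$

Then $\sum h_k\le3\sum\nu_j$. The term with $2^j\le k<2^{j+1}$ shows that $b_k+d_k=o(h_k)$. After multiplying all $\nu_j$ by a constant, we also have $b_k\le h_k/2$ for every $k$.

Next, $1\ge h_{k+1}/h_k\ge\big(\frac{k+1}{k+2}\big)^{3/2}$, so $0\le h_k^{1/p}-h_{k+1}^{1/p}=O(h_k^{1/p}/k)$. This is $o(h_k)$, because $h_k\ge\nu_0(k+1)^{-3/2}$ and $1-1/p\le1/2$. The sequence

$$w_k=h_k^{1/p}+\sum_{i\ge k}d_i$$

has all the required properties, the first by Copson's inequality. □

**Lemma 5** *Let $(b_k)$ and $(w_k)$ be as in Lemma 4. Let $\frac12\ge\eta_0>\eta_1>\dots$ tend to zero, with $\eta_k-\eta_{k+1}\le b_k$. Then there is a bounded sequence $x^{(k)}\in\mathbb R^6$, with last coordinate $\eta_k$, that has the following properties.*

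1. *There is $F\in C^2(\mathbb R^6)$ such that, with $g_k=\nabla F(x^{(k)})$,*
$$\|g_k\|=w_k,\qquad x^{(k+1)}=x^{(k)}-w_k^{p-2}g_k,\qquad F(x^{(k)})-F(x^{(k+1)})=w_k^p.$$
2. *Every real sequence with $\xi_{k+1}-\xi_k=O(b_k)$ has a flat interpolant, that is, a function $B\in C^2(\mathbb R^6)$ with $B(x^{(k)})=\xi_k$ and $\nabla B(x^{(k)})=0$ for all $k$.*

*Proof* Put $s_k=w_k^{p-1}$, which is the required step length, and $T_k=\sum_{i\ge k}w_i^p$. The hypotheses give

$$w_{k+1}/w_k\to1,\qquad\eta_k-\eta_{k+1}=o(s_k),\qquad\eta_k-\eta_{k+1}\le\tfrac12\min\{1,w_k^p\}\le\tfrac12s_k.$$

In this proof, constants $C$ may depend on the given sequences.

*Step 1: a slow motion along a fractal curve.* Let $\kappa_k=\min\{T_k^{-1/2},w_k^{-1/4}\}$. Then $\kappa_k$ increases to infinity, $\kappa_k\sqrt{w_k}\to0$, and $\sum\kappa_kw_k^p\le2\sqrt{T_0}$. Put $\tau_k=\sum_{i\ge k}\kappa_iw_i^p$.

For any $\theta>0$, rescaling Assouad's curve gives $\Phi:[0,\tau_0+w_0]\to\mathbb R^3$ and $\theta'>0$ with

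$$\theta'|t-t'|^{1/2}\le\|\Phi(t)-\Phi(t')\|\le\theta|t-t'|^{1/2}.$$

Define $Q(t,w)=w^{-1}\int_t^{t+w}\Phi$ and $q_k=Q(\tau_k,w_k)$. Then

$$\|q_k-\Phi(\tau_k)\|\le\theta\sqrt{w_k}.\tag{5.3}$$

The partial derivatives of $Q$ are $(\Phi(t+w)-\Phi(t))/w$ and $(\Phi(t+w)-Q(t,w))/w$. Both have norm at most $\theta/\sqrt w$, so

$$\|q_{k+1}-q_k\|\le\theta\,\frac{\kappa_kw_k^p+w_k-w_{k+1}}{\sqrt{w_{k+1}}}=o(s_k).$$

Fix $\theta$ so small that $\|q_{k+1}-q_k\|\le s_k/2$ for all $k$.

*Step 2: exact step lengths.* We supply the missing length by winding around a circle, a device that goes back to Nash (1954). Let

$$r_k=\big(s_k^2-\|q_{k+1}-q_k\|^2-(\eta_k-\eta_{k+1})^2\big)^{1/2}.$$

Then $s_k/\sqrt2\le r_k\le s_k$ and $r_k/s_k\to1$. Put $R=s_0$, $\psi_0=0$ and $\psi_{k+1}=\psi_k+2\arcsin(r_k/(2R))$. Define

$$x^{(k)}=(R\cos\psi_k,\ R\sin\psi_k,\ q_k,\ \eta_k),\qquad g_k=-\frac{w_k}{s_k}\big(x^{(k+1)}-x^{(k)}\big).$$

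Then $\|x^{(k+1)}-x^{(k)}\|=s_k$, $\|g_k\|=w_k$, and

$$T_{k+1}-T_k=g_k^T\big(x^{(k+1)}-x^{(k)}\big).\tag{5.4}$$

We also have

$$g_{k+1}-g_k=o(s_k).\tag{5.5}$$

For $p<2$ this holds because $w_k=o(s_k)$. For $p=2$ we have $s_k=w_k\to0$, so consecutive chords of the circle have asymptotically equal directions. The other components of a step are $o(s_k)$, and $w_{k+1}/w_k\to1$. This proves (5.5).

*Step 3: Whitney's conditions.* For $k<k'$ put

$$\Lambda=\sum_{k\le i<k'}s_i,\qquad\Delta=T_k-T_{k'},\qquad D=\|x^{(k')}-x^{(k)}\|.$$

We claim that, as $k\to\infty$, uniformly in $k'>k$ and for $g\in\{g_k,g_{k'}\}$,

$$T_{k'}-T_k-g^T(x^{(k')}-x^{(k)})=o(D^2),\qquad g_{k'}-g_k=o(D),\qquad\Delta=O(D^2).\tag{5.6}$$

Suppose first that $\Lambda\le R$. Since $r_i/R\le\psi_{i+1}-\psi_i\le\pi r_i/(3R)$, the angle $\psi_{k'}-\psi_k$ lies between $\Lambda/(\sqrt2R)$ and $\pi/3$. The first two coordinates therefore give $D\ge\Lambda/3$.

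By (5.5), any two of $g_k,\dots,g_{k'}$ differ by $o(\Lambda)$. By (5.4), the first expression in (5.6) equals

$$\sum_{k\le i<k'}(g_i-g)^T(x^{(i+1)}-x^{(i)})=o(\Lambda^2).$$

Finally, $\Delta\le w_k\Lambda\le w_0^{2-p}\Lambda^2$. This proves (5.6) in the first case.

Suppose next that $\Lambda>R$. If $w_{k'}\ge w_k/2$, then $\Delta=\sum_{k\le i<k'}w_is_i\ge Rw_k/2$. Otherwise $w_k/2\le w_k-w_{k'}\le C\Delta$. In both situations $w_k\le C\Delta$.

Since $\tau_k-\tau_{k'}\ge\kappa_k\Delta$, inequality (5.3) gives

$$D\ge\|q_k-q_{k'}\|\ge\theta'\sqrt{\kappa_k\Delta}-2\theta\sqrt{w_k}\ge(\theta'\sqrt{\kappa_k}-C)\sqrt\Delta.$$

Hence $\Delta$ and $w_k$ are both $o(D^2)$. The first two expressions in (5.6) are bounded in norm by $\Delta+w_kD$ and $2w_k$, and $D$ is bounded. This proves (5.6) in the second case.

*Step 4: extension.* Let $E$ be the closure of $\{x^{(k)}\}$, and let $E_\infty$ be the set of limit points of the sequence. The last coordinate shows that the $x^{(k)}$ are distinct and isolated in $E$. Assign the value $T_k$ and the gradient $g_k$ to $x^{(k)}$, and assign zero value and zero gradient on $E_\infty$.

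For any $k_0$, two distinct points of $E$ that are close enough both lie in $E_\infty\cup\{x^{(k)}:k\ge k_0\}$. The uniform estimates (5.6) pass to limits along the sequence. Thus (5.2) holds, and Whitney's theorem gives $F$.

For part 2, we have $\xi_{k'}-\xi_k=o(\Delta)=o(D^2)$. The same argument applies with zero gradients and the value $\lim\xi_k$ on $E_\infty$. □

From now on, $e_6$ is the last unit vector, $H$ is a flat interpolant of $(\eta_k)$, and

$$v(x)=x_6-H(x).$$

On $E$ we have $v=0$ and $\nabla v=e_6$.

**Lemma 6** *In the setting of Lemma 5, let $f$, $c$, $\rho>0$ and $y^{(k)}$ satisfy $\|c(x^{(k)})\|=\eta_k$ and (1.1) with $\rho_k=\rho$. Put $\omega_k=\|\nabla_x\mathcal L_0(x^{(k)},y^{(k)})\|$, and suppose that for all $k$*

$$\nabla_x\mathcal L_\rho(x^{(k)},y^{(k)})=g_k,\tag{5.7a}$$

$$\mathcal L_\rho(x^{(k)},y^{(k)})-\mathcal L_\rho(x^{(k+1)},y^{(k)})\ge w_k^p,\tag{5.7b}$$

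$$\omega_k-\omega_{k+1}\ge\varphi(\eta_k/\beta).\tag{5.7c}$$

*Then, for sufficiently wide finite bounds, Algorithm 1 with step (5.1), $\rho_0=\rho$ and $\epsilon=0$ generates $(x^{(k)},y^{(k)})$. It takes one inner step per outer iteration and never enters restoration. If also $\omega_k\ge\eta_k$ for all $k$, it does the same for every $\epsilon>0$, until it stops at the first $k$ with $\omega_k\le\epsilon$.*

*Proof* The points and gradients are bounded. We can therefore choose bounds that contain $E$ in their interior and make all projections inactive. By (5.7a), the step from $x^{(k)}$ leads to $x^{(k+1)}$. By (5.7b), it satisfies (3.1).

By (5.7c), the $\omega_k$ are positive and decreasing. Hence $\omega_{k+1}\le\omega_i-\varphi(\eta_{k+1})$ for all $i\le k$, and the trial point is acceptable. Moreover,

$$\eta_{k+1}<\eta_k\le\beta\varphi^{-1}(\omega_k)\le\beta U,$$

so the first test in (3.2) fails. The second test requires $\omega_{k+1}\le\epsilon$. This is impossible for $\epsilon=0$. If $\omega_{k+1}\ge\eta_{k+1}$, it means that Step 3 has already stopped the run. □

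### 5.2 The exact feasibility rate

**Theorem 2** *Let $p\in[1,2]$, $\varphi(t)=\gamma t$ and $\rho>0$. Let $\frac12\ge\eta_0>\eta_1>\dots>0$ satisfy $\sum_k(k\eta_k)^p<\infty$. Then there are $f\in C^2(\mathbb R^6)$, finite bounds and a starting pair with the following property. On the problem with the single constraint $x_6=0$, Algorithm 1 with step (5.1) keeps the penalty $\rho$, and its $k$th iterate has violation exactly $\eta_k$. For $\epsilon=0$ the run is infinite. For every $\epsilon>0$ it is the same run, up to successful termination.*

*Proof* Apply Lemmas 4 and 5 with $b_k=\eta_k$, which is summable by Hölder's inequality, and with $d_k=(1+2\rho+\gamma/\beta)\eta_k$. Put

$$y^{(k)}=-\rho\sum_{i=1}^k\eta_i,\qquad\mu_k=\rho\eta_k-y^{(k)}.$$

Since $\mu_{k+1}-\mu_k=O(\eta_k)$, the sequence $(\mu_k)$ has a flat interpolant $M$. Define

$$f=F-Mv,\qquad c(x)=x_6.$$

At $x^{(k)}$ we have $f=F$ and $\nabla f=g_k-\mu_ke_6$, which gives (5.7a). The left side of (5.7b) is

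$$w_k^p-y^{(k)}(\eta_k-\eta_{k+1})+\tfrac\rho2(\eta_k^2-\eta_{k+1}^2)\ge w_k^p.$$

Finally, $\omega_k=\|g_k-\rho\eta_ke_6\|$ differs from $w_k$ by at most $\rho\eta_k$. Therefore

$$\omega_k-\omega_{k+1}\ge d_k-2\rho\eta_k=\eta_k+\varphi(\eta_k/\beta).$$

This gives both (5.7c) and $\omega_k\ge\eta_k$, and Lemma 6 applies. □

Part 3 of Theorem 1 shows that the condition $\sum(k\eta_k)^p<\infty$ is also necessary under A1–A3. For a concrete case, take

$$\eta_k=\tfrac12(k+1)^{-1-1/p}\big(\log(k+3)\big)^{-2}.$$

On the resulting problem, which does not depend on $\epsilon$, the method needs $\epsilon^{-p/(p+1)+o(1)}$ outer iterations to reach $\eta_k\le\epsilon$. Because $\omega_k\ge\sum_{i\ge k}\eta_i$, it needs $\epsilon^{-p+o(1)}$ steps to stop. Both exponents in Theorem 1 are therefore sharp. The feasibility exponent is $1/2$ for the published reduction condition and $2/3$ for Cauchy steps.

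### 5.3 Necessity of the envelope condition

**Theorem 3** *Let $p\in[1,2]$ and $\rho>0$, and let $\varphi$ be an envelope for which (1.2) fails. Then there is a feasible $C^2$ problem with six variables, three constraints and finite bounds that has no KKT point and has the following property. From a suitable starting pair, Algorithm 1 with step (5.1) and $\epsilon=0$ runs forever with constant penalty $\rho$, and*

$$\eta_k\to0,\qquad\omega_k\to0,\qquad\|y^{(k)}\|\to\infty.$$

*If $p>1$, then for every $\epsilon>0$ the run terminates successfully without changing the penalty.*

*Proof* *Step 1: violations that are not summable.* For $j\ge1$ let $\alpha_j=2^{-j(1+1/p)}/\varphi(2^{-j})$. The integral in (1.2) over $[2^{-j},2^{1-j}]$ is at most $2^{1/p}\alpha_j$, so $\sum\alpha_j=\infty$. Put $\bar\alpha_j=\alpha_1+\dots+\alpha_j$ and $N_j=2^j\alpha_j/\bar\alpha_j\le2^j$. The Abel–Dini theorem gives

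$$\sum_j2^{-j}N_j=\infty,\qquad\sum_jN_j^{p+1}\varphi(2^{-j})^p=\sum_j\frac{\alpha_j}{\bar\alpha_j^{\,p+1}}<\infty.\tag{5.8}$$

In particular, $(N_j)$ is unbounded. Define

$$\eta_k=\frac\beta2\sum_{j\ge1}2^{-j}\Big(1-\frac k{N_j}\Big)_+.$$

This sequence is positive, convex and strictly decreasing. It starts at $\beta/2$ and tends to zero. Since $\sum_{k\ge0}(1-k/N)_+\ge N/2$, (5.8) gives $\sum\eta_k=\infty$.

Let $j(k)$ be the least $j$ with $N_j>k$. Then $\eta_k\le\beta2^{-j(k)}\le1/(k+1)$. Grouping the indices by $j(k)$ and using (5.8), we obtain

$$\sum_k\big(k\varphi(\eta_k/\beta)\big)^p\le\sum_j\varphi(2^{-j})^p\sum_{1\le k<N_j}k^p<\infty.\tag{5.9}$$

*Step 2: multipliers that spiral outward.* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. Starting from $z_{-1}=1$, define for $k\ge0$

$$\zeta_k=-\eta_k\,\mathrm e^{\mathrm i\pi/4}\frac{z_{k-1}}{|z_{k-1}|},\qquad z_k=z_{k-1}-\rho\zeta_k,\qquad a_k=\frac{1-\mathrm i}{\overline{z_{k-1}}}.$$

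These will be the constraint values, the multipliers and the constraint derivatives. Direct computation gives

$$\langle a_k,\zeta_k\rangle=0,\qquad\langle a_k,z_k\rangle=1,\qquad\frac{\rho\eta_k}{\sqrt2}\le|z_k|-|z_{k-1}|\le\rho\eta_k.\tag{5.10}$$

Thus $|z_k|$ increases to infinity and $a_k\to0$. We also have

$$|a_{k+1}-a_k|=\frac{\sqrt2\rho\eta_k}{|z_{k-1}||z_k|},\qquad|\zeta_{k+1}-\zeta_k|\le\eta_k-\eta_{k+1}+2\rho\eta_k^2.$$

Both increments are $O(b_k)$, where

$$b_k=\eta_k-\eta_{k+1}+\eta_k^2+\frac{\eta_k}{|z_{k-1}||z_k|}.$$

Each of the three terms is nonincreasing and summable. For the last one, (5.10) gives the telescoping bound $\frac{\sqrt2}\rho\big(|z_{k-1}|^{-1}-|z_k|^{-1}\big)$.

*Step 3: the problem.* Let $d_k=\varphi(\eta_k/\beta)$ if $p=1$, and $d_k=\varphi(\eta_k/\beta)+(k+1)^{-2}$ if $p>1$. By (5.9), Lemmas 4 and 5 apply.

Let $G,A:\mathbb R^6\to\mathbb R^2$ be componentwise flat interpolants of $(\zeta_k)$ and $(a_k)$. Every closed set is the zero set of a smooth nonnegative function. Let $Z$ be such a function for the compact set $E$, chosen so that $Z(x)\to\infty$ as $\|x\|\to\infty$. Then $\nabla Z=0$ on $E$. Define

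$$f=F+v,\qquad c=(G+vA,\ Z),\qquad y^{(k)}=(z_k,0).$$

We have $c(x^{(k)})=(\zeta_k,0)$, so (1.1) holds. Furthermore,

$$\nabla f(x^{(k)})=g_k+e_6,\qquad\nabla c(x^{(k)})\,(z,0)=\langle a_k,z\rangle e_6\quad\text{for }z\in\mathbb R^2.$$

By (5.10), the gradients of $\mathcal L_0$ and $\mathcal L_\rho$ at $(x^{(k)},y^{(k)})$ both equal $g_k$. This gives (5.7a) and $\omega_k=w_k$, and hence (5.7c).

For (5.7b), observe that

$$\langle z_k,\zeta_k\rangle=-\frac{\eta_k|z_{k-1}|}{\sqrt2}-\rho\eta_k^2\le-\frac{\eta_k|z_k|}{\sqrt2}\le-\frac{\eta_{k+1}|z_k|}{\sqrt2}=\langle z_k,\zeta_{k+1}\rangle.$$

The left side of (5.7b) is therefore

$$w_k^p+\langle z_k,\zeta_{k+1}-\zeta_k\rangle+\tfrac\rho2(\eta_k^2-\eta_{k+1}^2)\ge w_k^p.$$

If $p>1$, then also $\omega_k\ge\sum_{i\ge k}d_i\ge1/(k+1)\ge\eta_k$. Lemma 6 now gives all the claims about the run.

*Step 4: there is no KKT point.* The constraint $Z=0$ confines feasible points to $E$. On $E$ the other two constraints reduce to $G=0$, so the feasible set is the nonempty set $E_\infty$. By continuity, $\nabla F$, $\nabla G$ and $A$ vanish there. Thus $\nabla c=0$ and $\nabla f=e_6$ at every feasible point, and no bound is active. □

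The example also satisfies $\|c(x)\|\to\infty$ as $\|x\|\to\infty$, which is Assumption A2 of Leyffer and Vanaret (2020). Theorems 1 and 3 combine into the following characterization.

**Corollary 1** *Let $p\in[1,2]$ and $\epsilon=0$. For an envelope $\varphi$, the following are equivalent.*

1. *Condition (1.2) holds.*
2. *On every problem, the multipliers converge in every infinite run of Algorithm 1 that satisfies A1–A3.*
3. *On every problem, all limit points of every such run are KKT points.*

**Remark 2** The switching tolerance in (3.2) could instead be frozen at some $\epsilon_R>0$ while the stopping tolerance tends to zero. Parts 1 and 3 of Theorem 1 are unaffected, because their proofs do not use the form of (3.2). The examples then apply only until $\omega_k$ reaches $\epsilon_R$. Below that level, a trial point must reduce $\eta_{\min}$ by the factor $\beta$ or the penalty is doubled. The tail of such a run is governed by the classical test and no longer by the envelope.

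## 6 Conclusions

For $C^2$ problems with bounded iterates and bounded penalty, the published filter does give KKT points without a constraint qualification. It does not enforce a geometric decrease of the violation. What it enforces is $\sum(k\eta_k^*)^p<\infty$, and this condition cannot be strengthened, even for one linear constraint. The KKT guarantee survives a weaker envelope exactly as long as (1.2) holds. With Cauchy steps, the margin $\gamma\eta^q$ preserves it for $q<3/2$ and loses it for $q\ge3/2$.

Three questions are outside the scope of these results. Our examples are only claimed to be $C^2$, and the thresholds may differ for smoother data. We do not determine when the penalty stays bounded. We also do not analyze the optional second-order step.
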